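# Bounded Sources in Polynomial Time: List Recovery Under Arbitrary Interference and Separation of Dependent Sources With Reachable Endpoints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Range-based criteria can identify bounded sources without independence, but they are nonconvex and their usual justification relies on rarely observed corners of the source support. Two polynomial-time guarantees are proved in this paper. First, let a bounded source keep a fixed amount of variance given the rest of the mixture. For any fixed accuracy, its mixing vector is recovered within a list of polynomial size, with no assumption on the law of the rest. The error is relative to the output range, or to the output standard deviation if the source is independent of the rest. Second, a noise-free invertible mixture of dependent bounded sources is completely separated, in time polynomial in the dimension and the inverse accuracy. The only assumption is that each source approaches both of its endpoints with polynomial probability given most values of the others. The proofs apply stochastic localization to calibrated forecasts in place of posterior laws. The exponents depend on the fixed parameters and are not explicit.**

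***Index Terms*—Blind source separation (BSS), bounded component analysis, calibration, dependent sources, heavy-tailed noise, range, stochastic localization.**

## I. Introduction

Blind source separation (BSS) has mostly been studied through independent component analysis (ICA) [2]. For bounded sources, the output range offers another route [3]. Vrins, Lee, and Verleysen [1] proved that, for independent sources, the range is a deflation contrast without spurious optima. They also observed that the approach separates correlated signals when samples fall near the corners of the support, and that it tolerates weak noise. Bounded component analysis [4]–[6] has since developed the first observation.

These observations do not yield an efficient method. A box in dimension $K$ has $2^K$ corners, and a sample of polynomial size misses almost all of them. Furthermore, the analysis of [1] describes the exact range in a noise-free model in which every component is an independent bounded source.

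We ask whether a bounded source can be found efficiently when the rest of the mixture obeys no model at all. Theorem 1 gives a positive answer, in the form of a list, for every fixed accuracy. It requires only that a fixed part of the source be unpredictable from the rest. Theorem 2 deduces the complete separation of dependent sources in a noise-free invertible mixture, when each source can reach its own endpoints given the others.

The paper is organized as follows. Section II states the results, and Section III relates them to earlier work. Section IV introduces the calibrated skewness and its properties. The algorithms are given in Section V and their limitations in Section VI. The proofs are in Appendices I–VII.

## II. Mixture Models and Main Results

We observe independent copies of a random vector $X\in\mathbb R^K$, $K\ge2$. For a random variable $U$, let $R(U)$ be its range, $\|U\|_p=(E|U|^p)^{1/p}$, and $\sigma_p(U)=\|U-EU\|_p$, with $\sigma_p(U)=\infty$ if the $p$th moment is infinite. Thus $\sigma_2\le\sigma_p\le R$ for $p\ge2$.

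Running times count real arithmetic operations. Eigendecompositions and linear or semidefinite programs are treated as exact polynomial-time steps.

### A. One Source in Arbitrary Interference

Write $X=aS+Z$, where $a\in\mathbb R^K$ is unknown, $S$ is a source, and $Z$ collects everything else.

- $\mathcal A_1$: *Unpredictability.* $|S|\le1$ and $E\,\mathrm{Var}(S\mid Z)\ge\gamma$.
- $\mathcal A_2$: *Independence.* $S$ is independent of $Z$.

**Theorem 1 (List Recovery):** For all $\gamma,\epsilon\in(0,1)$, there are constants $C$ and $p\ge2$ and a randomized algorithm that uses at most $K^C$ samples and operations and returns a list of vectors. For every $X$ and every decomposition satisfying $\mathcal A_1$, the following holds with probability at least $1-1/(100K)$.

(a) The list contains $\hat a$ such that

$$|w\cdot(\hat a-a)|\le\epsilon\,\sigma_p(w\cdot X)\le\epsilon R(w\cdot X)\quad\text{for all }w. \tag{1}$$

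(b) If $\mathcal A_2$ also holds, the list contains $\hat a$ such that

$$|w\cdot(\hat a-a)|\le\epsilon\,\sigma_2(w\cdot X)\quad\text{for all }w. \tag{2}$$

No tail, moment, density, or conditioning assumption is made on $Z$. In particular, it may contain any number of other sources. A list is unavoidable, because $X$ may have many such decompositions.

*Remark 1:* For white mixtures, (2) reads $|\hat a-a|\le\epsilon$. The Wiener filter for $S$ is then $\mathrm{Var}(S)a$, so a multiple of $\hat a$ attains its mean square error up to $\epsilon^2$. In general, the bounds are informative when some output contains the source at a relative level above $\epsilon$.

### B. Dependent Sources

Now let $X=AS+\mu$, where $A$ is invertible and $S\in[-1,1]^K$. Any box reduces to this one by rescaling. Let $S_{-i}$ denote the sources other than $S_i$.

- $\mathcal A_3$: *Reachable endpoints.* For every $i$ and $\delta\in(0,1/2]$, with probability at least $1-\delta$ over $S_{-i}$,

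$$P(S_i\ge1-\delta\mid S_{-i})\ge\delta^\alpha\quad\text{and}\quad P(S_i\le-1+\delta\mid S_{-i})\ge\delta^\alpha .$$

**Theorem 2 (Complete Extraction):** For every $\alpha\ge1$, there are a constant $C$ and a randomized algorithm with the following property. Under $\mathcal A_3$, given $\epsilon\in(0,1)$, it uses at most $(K/\epsilon)^C$ samples and operations. With probability at least $0.9$, it returns affine functions $f_1,\dots,f_K$ such that, up to order and signs,

$$|f_i(As+\mu)-s_i|\le\epsilon\quad\text{for all }s\in[-1,1]^K. \tag{3}$$

The performance index of [1] is then at most $\epsilon/(1-\epsilon)$ for every source. Assumption $\mathcal A_3$ holds, with $\alpha$ independent of $K$, in the following cases.

1. The sources are independent, each with one of the five densities studied in [1].
2. The conditional densities are bounded below by a constant, or the two extreme values have conditional probabilities bounded below by a constant. An example is the density proportional to $\exp(-|\sum_is_i|)$, whose covariance has an eigenvalue $O(1/K)$.
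3. The sources are uniform with a Gaussian copula, and each underlying standard Gaussian has conditional variance at least a constant. Indeed, its conditional mean is $O(\sqrt{\log(1/\delta)})$ with probability $1-\delta$.

## III. Relationship to Other Approaches

### A. Range and Volume Criteria

The results of [4]–[6] identify the sources as global optimizers of geometric criteria, under corner or scattering conditions. They do not give a polynomial-time method for reaching those optimizers. Theorem 2 bounds both the sample size and the running time.

### B. Moment and Fourier Methods

Polynomial-time ICA goes back to [7], and unknown Gaussian noise is treated in [8] and [9]. Identifiability under unknown noise with independent blocks is proved in [10]. Real zeros of a source characteristic function give moments that are insensitive to independent interference [14]. Dependent sources have been handled through zero patterns of cumulants [11], [12] or through several domains [13]. To our knowledge, no published polynomial-time guarantee covers the setting of either theorem.

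### C. Localization and Calibration

Several ideas are borrowed. Revealing a vector through Gaussian noise is Eldan's stochastic localization [15], in the form of [16], and the filtering identity used below is from [17]. The forecaster follows defensive forecasting and multicalibration [18]–[20], with an inner step that solves an expected variational inequality [21]. That calibrated forecasts yield good decisions is the principle of [22]. Random contraction and clipping of tensors come from [23] and [24].

The contribution here is their combination. The posterior laws of an arbitrary distribution cannot be learned from polynomially many samples. We show that learnable forecasts keep the two properties of these laws that extraction requires.

## IV. Calibrated Skewness Properties

In this section, $X^\circ$ is a random vector satisfying

$$E\,X^\circ X^{\circ T}\preceq I,\qquad |X^\circ|\le K^3. \tag{4}$$

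There are two parameters, an integer $D$ and a number $L\ge1$. We assume that $D$ exceeds a large absolute constant and that $K$ is large in terms of $D$ and $L$. The latter is arranged by appending zero coordinates.

### A. Forecasts

Draw a standard Gaussian vector $\theta$ and a standard Brownian motion $B$ in $\mathbb R^K$, independently of each other and of the data. Set

$$V=X^\circ+\theta,\qquad Y_t=t\theta+B_t,\quad 0\le t\le1 .$$

Let $\tau=K^{-C_0}$, where $C_0$ is a large absolute integer. At each step $n=0,\dots,1/\tau$, we forecast the moments of $\theta$. The forecast uses $V$, the values $Y_{j\tau}$ for $j\le n$, and independent randomness.

A *forecast* is a linear functional $\tilde E$ on polynomials of degree at most four in $\theta$. It satisfies $\tilde E1=1$ and $\tilde Eq^2\ge0$ for $\deg q\le2$, and its values on monomials are at most $K^4$ in modulus. The forecasts form a compact convex set defined by semidefinite constraints. From the forecast $\tilde E_n$, define

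$$m_n=\tilde E_n\theta,\quad r_n=\theta-m_n,\quad \Gamma_n=\tilde E_nr_nr_n^T,\quad \kappa_n=\tilde E_nr_n^{\otimes3},\quad Q_n=(I+\Gamma_n/L)^{-1}.$$

The symmetric tensor $\kappa_n$ is the *skewness*. For a tensor $T$, write $T(x)$ for the matrix $T(x,\cdot,\cdot)$.

The *record* at step $n$ consists of $V$ and of the entries of $Y_{j\tau}$, $\tilde E_j$, and $Q_j$ for $j\le n$. The forecaster is *calibrated* if

$$\big|E\big[h\,(q(\theta)-\tilde E_nq)\big]\big|\le\tau K^{-D} \tag{5}$$

for every $n$, every monomial $q$ of degree at most four, and every monomial $h$ of degree at most $D$ in the record at step $n$.

**Lemma 1 (Training):** With $K^{O(D)}$ samples and operations, one can train a forecaster that is calibrated with probability at least $1/2$ and runs in time $K^{O(D)}$.

The proof is in Appendix I. From now on, a calibrated forecaster is fixed. The symbols $\bar E$ and $\bar P$ include an average over $n\in\{0,\dots,1/\tau-1\}$, and

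$$\bar\Gamma=\bar E\,r_nr_n^T .$$

### B. Bounded Slices

The first property bounds a matrix with $K^2$ entries independently of $K$.

**Lemma 2:** For $|u|\le1$,

$$\bar E|\Gamma_nu|^2\le2,\qquad \bar E\|Q_n^{1/2}\kappa_n(Q_nu)\|_F^2\le2L. \tag{6}$$

Moreover, $E(u\cdot r_n)^2$ is at most $2$, and it increases by at most $\tau/K$ per step.

The proof is in Appendix II.

### C. Nonvanishing Skewness

Call a unit vector $y$ *$\beta$-visible* in either of the following cases.

- *Bounded case.* Some $w$ satisfies $|w|\le1$, $\|w\cdot X^\circ\|_D\le1$, and $y^T\bar\Gamma w\ge\beta$.
- *Independent case.* With probability at least $1-1/D$, we have $X^\circ=aS+Z$. Here $S$ and $Z$ are independent, $|S|\le1$, $\mathrm{Var}\,S\ge\beta$, $\beta\le|a|\le1/\beta$, and $y=a/|a|$. In this case, put $w=y$.

**Lemma 3:** For every $\beta\in(0,1)$, there are $D_0$ and $c>0$, depending only on $\beta$, such that for $D\ge D_0$ and every $\beta$-visible $y$,

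$$\bar P\big(|\kappa_n(y,y,w)|\ge c\big)\ge c .$$

The proof is in Appendix III. It applies to symmetric sources too, since the observations break their symmetry.

### D. Probing

**Proposition 1:** For every $\beta\in(0,1)$ and every sufficiently large $D$, there are constants $L,c,C$ and a polynomial-time randomized *probe* returning a vector $v$ with $|v|\le1$. For each $\beta$-visible $y$,

$$P(|v\cdot y|\ge c)\ge K^{-C}.$$

The probe runs the forecaster on a fresh sample up to a random step. It clips a rescaled skewness, contracts it with a Gaussian vector, and selects an eigenvector. Details are in Appendix IV.

## V. Extraction Algorithms

### A. Normalization

Ordinary whitening is unreliable without moment assumptions. The following substitute is proved in Appendix V.

**Lemma 4:** Assume $\mathcal A_1$, let $0<\delta\le\gamma/8$, and let $K$ be large in terms of $\delta$. In polynomial time, one can compute an affine transformation and a truncation $X^\circ$ of the transformed data such that the following holds with probability at least $0.9$. Keeping the names $X,a,Z$ after the transformation:

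1. $\mathcal A_1$ is preserved, and so is $\mathcal A_2$ if it holds.
2. Condition (4) holds, $P(X^\circ\ne X)\le\delta$, and $|a|^2\le2/\gamma$.
3. For $p\ge2$, put $N_p(w)=\|w\cdot X^\circ\|_p+|w|$. If $|w\cdot(\hat a-a)|\le\epsilon'N_p(w)$ for all $w$, then $\hat a$ maps back to a vector whose error in the original coordinates is at most $5\epsilon'\sigma_p(w\cdot X)$ for all $w$.

### B. List Recovery

A trial normalizes the data, performs a constant number of probes, and returns a uniform point in a ball of their span. For Theorem 1(a), all probes use the same forecaster. For Theorem 1(b), the earlier probes are projected out and the forecaster is retrained before each new probe. The list collects polynomially many trials of both kinds. The analysis is in Appendix VI.

### C. Complete Extraction

For each nonzero $\hat a$ in the list, solve the linear program

$$\max_{v,v_0}\ v\cdot\hat a\quad\text{subject to}\quad|v\cdot X^{(j)}+v_0|\le1,\quad j=1,\dots,n_1. \tag{7}$$

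Up to scale, this minimizes the empirical range under a linear normalization, which replaces the variance normalization of [1].

A solution is kept if, on fresh data, the samples near its two extreme values control every affine function. Appendix VII makes this test precise and shows that it selects exactly the sources.

## VI. Discussion

The constants in Lemma 3 come from a compactness argument. The exponents are therefore not explicit, and no practical performance is claimed. Some growth with $1/\gamma$ should be expected. The statistical query lower bound of [25] already applies to a bounded source that matches many Gaussian moments, observed in Gaussian noise.

In Theorem 1, the exponent also depends on $\epsilon$, and the list may contain vectors unrelated to any source. Theorem 2 has neither limitation, but it concerns noise-free invertible mixtures.

## VII. Conclusion

For fixed accuracy, the mixing vector of a bounded source with a fixed unpredictable part can be listed in polynomial time, whatever else is mixed with it. If the sources of a noise-free invertible mixture have reachable endpoints, minimum-range linear programs turn this list into a complete separation.

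## Appendix I: Proof of Lemma 1

Consider first one step. Let $O$ be the available observation and $\ell$ a label in a compact convex set $\mathcal K$. Let $\phi(O,p)$, $p\in\mathcal K$, be a computable feature vector. Suppose that the features and the points of $\mathcal K$ have norm at most $b$.

Process $N$ independent examples, maintaining

$$M_s=\sum_{j<s}(\ell_j-p_j)\phi(O_j,p_j)^T .$$

The $s$th rule acts on $O$ as follows. Put $F(p)=M_s\phi(O,p)$, so that $|F|\le2b^3N$. Run $J=4N^2$ projected steps $q_{j+1}=\mathrm{Proj}_{\mathcal K}(q_j+\lambda F(q_j))$, with $\lambda=1/(b^2N\sqrt J)$. Telescoping $|q_j-\ell|^2$, as in [26], gives

$$\frac1J\sum_jF(q_j)\cdot(\ell-q_j)\le\frac{4b^4N}{\sqrt J}=2b^4\quad\text{for every }\ell\in\mathcal K.$$

The rule outputs a uniformly chosen $q_j$, and $p_s$ is its output on $O_s$. Expanding the square yields

$$E\|M_{s+1}\|_F^2\le E\|M_s\|_F^2+8b^4 .$$

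The final predictor applies a uniformly chosen rule. Given the training data, its error matrix $E[(\ell-p)\phi^T]$ is the average of the conditional means of the increments of $M_s$. It differs from $M_{N+1}/N$ by an average of martingale differences with mean square at most $4b^4/N$. Its expected norm is thus at most $5b^2/\sqrt N$.

Apply this construction successively for $n=0,\dots,1/\tau$, using fresh examples and the predictors already trained. Take $\mathcal K$ to be the set of forecasts. The label is evaluation at $\theta$, or at $0$ if $|\theta|>K$. The features are the monomials in (5), set to zero if $|V|$ or some observed $|Y_{j\tau}|$ exceeds $K^4$. Their number and size are $K^{O(D)}$.

The truncations occur with probability at most $e^{-K}$, so they change (5) by at most $K^{O(D)}e^{-K/2}$. Markov's inequality and a union bound conclude the proof with $N=K^{O(D)}$. ∎

## Appendix II: Proof of Lemma 2

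Consider the loss

$$\ell(z,\mu)=(z\cdot\theta-\mu)^2+L|z-u|^2 .$$

Its forecast $\tilde E_n\ell$ is minimized by $z_n=Q_nu$ and $\mu_n=z_n\cdot m_n$. Put $\Phi_n=E\ell(z_n,\mu_n)\ge0$.

Every polynomial below has absolutely bounded degree, and the moduli of its coefficients sum to $K^{O(1)}$. By (5), inserting or removing a forecast under $E$ therefore costs at most $\tau K^{O(1)-D}$. Up to such an error, $\Phi_{n+1}$ is at most the expected loss of any such polynomial decision based on the record at step $n+1$. In the same way, comparison with $(u,0)$ gives $\Phi_0\le1+1/K$.

Drop the index $n$, and put $H=\kappa(z)$ and

$$\Delta=Y_{(n+1)\tau}-Y_{n\tau}-\tau m=\tau r+\sqrt\tau\,\xi .$$

Here $\xi$ is standard Gaussian and independent of $\theta$ and of the record at step $n$. Use the decision

$$z'=z-QH\Delta/L,\qquad \mu'=z'\cdot m+(\Gamma z)\cdot\Delta .$$

Then $z'\cdot\theta-\mu'=z\cdot r-q\cdot\Delta$, where $q=HQr/L+\Gamma z$. Averaging over $\xi$, the loss changes by

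$$\tau\Big[-2(z\cdot r)(q\cdot r)+|q|^2-2(z-u)^TQHr+\frac{\mathrm{tr}(HQ^2H)}L\Big],$$

plus a term of expectation at most $\tau^2K^{O(1)}$. We have $\tilde Er=0$ and

$$\tilde E(z\cdot r)(q\cdot r)=\frac{\mathrm{tr}(HQH)}L+|\Gamma z|^2,\qquad \tilde E|q|^2=\frac{\mathrm{tr}(HQ\Gamma QH)}{L^2}+|\Gamma z|^2 .$$

Since $Q(\Gamma+LI)Q=LQ$, the forecast of the bracket equals $-\mathrm{tr}(HQH)/L-|\Gamma z|^2$. For large $C_0$ and $D$, it follows that

$$\Phi_{n+1}\le\Phi_n-\frac\tau L\,E\|Q^{1/2}H\|_F^2+\frac\tau K .$$

Summing proves the second bound in (6).

Now keep $z=u$ fixed and optimize only $\mu$. The decision $\mu'=u\cdot m+(\Gamma u)\cdot\Delta$ gives, by the same computation,

$$E(u\cdot r_{n+1})^2\le E(u\cdot r_n)^2-\tau E|\Gamma_nu|^2+\tau/K .$$

As $E(u\cdot r_0)^2\le1+1/K$, the remaining claims follow. ∎

## Appendix III: Proof of Lemma 3

*1) Moment bounds:* For $|x|\le1$ and fixed $j$, (5) gives

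$$E(x\cdot m_n)^{2j}=E(x\cdot\theta)(x\cdot m_n)^{2j-1}+o(1)$$

uniformly as $D\to\infty$. By Hölder's inequality,

$$\|x\cdot m_n\|_{2j}\le\|x\cdot\theta\|_{2j}+o(1). \tag{8}$$

Put $k_n=\kappa_n(y,y,w)$. Calibration also gives $Ek_n^2=E[k_n(y\cdot r_n)^2(w\cdot r_n)]+o(1)$ and $E\tilde E_n(y\cdot r_n)^4=E(y\cdot r_n)^4+o(1)$. Hence, with an absolute constant $C_1$,

$$Ek_n^2\le C_1,\qquad E\tilde E_n(y\cdot r_n)^4\le C_1. \tag{9}$$

*2) Passage to a limit:* Suppose the lemma is false. There is then a sequence of instances, all in the same case, with $D,K\to\infty$ and $k_n\to0$ in $\bar P$-probability. Put $n(t)=\lfloor t/\tau\rfloor$. By (9),

$$\int_0^1E|k_{n(t)}|^{3/2}dt\to0 .$$

Along a subsequence, the integrand tends to zero on a countable dense set $\mathcal T\subset(0,1)$.

Consider the variables $\theta_y=y\cdot\theta$ and $\theta_w=w\cdot\theta$, the path $y\cdot B$, and the pairs $(y\cdot m_{n(t)},w\cdot m_{n(t)})$ for $t\in\mathcal T$. Adjoin $w\cdot X^\circ$ in the bounded case, and $S'=|a|S$ in the independent case. This family is tight, so we may assume that it converges in law.

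In the limit, write $B$ for the scalar Brownian motion, $Y_t=t\theta_y+B_t$, and $(m_t^y,m_t^w)$ for the pairs. Let $\mathcal G_t^0$ be generated by $Y_s,m_s^y,m_s^w$ for $s\in\mathcal T$, $s\le t$. In the bounded case, also include the limit of $w\cdot V$. The increments of $B$ after time $t$ are independent of $(\theta_y,\theta_w,\mathcal G_t^0)$, since independence passes to limits in law.

By (8) and the hypothesis on $w\cdot X^\circ$, every fixed polynomial in the generators is eventually uniformly integrable. Calibration therefore passes to the limit. The limiting generators are sub-Gaussian, so their polynomials are dense in $L^2(\mathcal G_t^0)$. For $t\in\mathcal T$, we obtain

$$(m_t^y,m_t^w)=E[(\theta_y,\theta_w)\mid\mathcal G_t^0],\qquad E[(\theta_y-m_t^y)^2(\theta_w-m_t^w)\mid\mathcal G_t^0]=0. \tag{10}$$

*3) Higher cumulants:* Let $\mathcal G_t$ be the completion of $\bigcap_{s>t}\mathcal G_s^0$. For a polynomial $f$ in $(\theta_y,\theta_w)$, let $\pi_t(f)$ be the right-continuous martingale $E[f\mid\mathcal G_t]$. The innovation

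$$W_t=Y_t-\int_0^t\pi_s(\theta_y)\,ds$$

is a continuous martingale. For $s<t$,

$$E[\pi_t(f)W_t-\pi_s(f)W_s\mid\mathcal G_s]=E\Big[\int_s^tf\,(\theta_y-\pi_u(\theta_y))\,du\Bigm|\mathcal G_s\Big].$$

Since $W$ is continuous, this identifies the quadratic covariation:

$$d[\pi(f),W]_t=\big(\pi_t(f\theta_y)-\pi_t(f)\pi_t(\theta_y)\big)\,dt. \tag{11}$$

The coefficient of $dt$ is the derivative at $\lambda=0$ of the conditional mean of $f$ after tilting by $e^{\lambda\theta_y}$.

Let $c_j(t)$ be the joint cumulant of $\theta_w$ and $j$ copies of $\theta_y$, given $\mathcal G_t$. It is a polynomial in the conditional moments, and its derivative under the same tilt is $c_{j+1}(t)$. Itô's formula and (11) give

$$d[c_j,W]_t=c_{j+1}(t)\,dt,$$

because jumps do not contribute to covariation with a continuous process.

By (10) and backward martingale convergence, $c_2\equiv0$ on $[0,1)$. Induction and right continuity give $c_j\equiv0$ for every $j\ge2$. Conditional exponential moments are finite almost surely, as $(\theta_y,\theta_w)$ is Gaussian. By analyticity, for each $t\in[0,1)$, almost surely,

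$$\frac{E[\theta_we^{\lambda\theta_y}\mid\mathcal G_t]}{E[e^{\lambda\theta_y}\mid\mathcal G_t]}=c_0(t)+\lambda c_1(t)\quad\text{for all }\lambda\in\mathbb R. \tag{12}$$

*4) Bounded case:* The limit of $w\cdot X^\circ$ has modulus at most one. Thus $\theta_w$ is within distance one of a $\mathcal G_0$-measurable variable. The left side of (12) is then bounded in $\lambda$, so $c_1(t)=0$.

For $x=y\pm w$, the functions $t\mapsto E(x\cdot r_{n(t)})^2$ are bounded and nonincreasing up to $o(1)$, by Lemma 2. They converge on the dense set $\mathcal T$. Hence they converge almost everywhere to $E\,\mathrm{Var}(\theta_y\pm\theta_w\mid\mathcal G_t)$. Polarization yields

$$y^T\bar\Gamma w\to\int_0^1Ec_1(t)\,dt=0,$$

contradicting $y^T\bar\Gamma w\ge\beta$.

*5) Independent case:* Here $w=y$, so (12) says that $\theta_y$ is Gaussian given $\mathcal G_0$, possibly with variance zero. Before the limit, calibration makes $y\cdot r_n$ asymptotically orthogonal to $y\cdot m_n-y\cdot V/2$. Therefore, by (4),

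$$E(y\cdot r_n)^2\le E(\theta_y-y\cdot V/2)^2+o(1)\le1/2+o(1).$$

Consequently, $\mathrm{Var}(\theta_y\mid\mathcal G_0)<1$ with positive probability.

Running the forecaster on $aS+Z$ instead of $X^\circ$ does not change the limiting law. Let $\nu$ be the law of $S'$, and put $U=\theta_y+S'=y\cdot(V-Z)$. By Bayes' rule, given $Z$, $V$, the path up to time $t$, and the forecaster's randomness, the law of $S'$ is proportional to

$$\exp\big(-(1+t)(U-s)^2/2+(U-s)\,y\cdot Y_t\big)\,\nu(ds).$$

The normalized kernel is continuous in $(U,y\cdot Y_t,\nu)$, since $\nu$ is supported in $[-1/\beta,1/\beta]$. The formula therefore holds in the limit, conditionally on $(U,\mathcal G_t^0)$. Letting $t\downarrow0$, the law of $S'$ given $(U,\mathcal G_0)$ is proportional to $e^{-(U-s)^2/2}\nu(ds)$.

It follows that the law of $(U,S')$ given $\mathcal G_0$ has the form $e^{-(u-s)^2/2}\rho(du)\nu(ds)$ for a positive measure $\rho$. Thus the conditional law of $\theta_y=U-S'$, multiplied by $e^{x^2/2}$, is the convolution of $\rho$ with the reflection of $\nu$.

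When the conditional variance is below one, this convolution is a finite multiple of a Gaussian law. Cramér's theorem [28] states that every convolution factor of a Gaussian law is Gaussian or degenerate. But $\nu$ has bounded support and variance at least $\beta^3$. This is a contradiction. ∎

## Appendix IV: Proof of Proposition 1

*1) Rescaling:* Drop the index $n$. By symmetry,

$$\kappa(y,y,w)-\kappa(Qy,Qy,Qw)=\kappa(y,y,w-Qw)+\kappa(y-Qy,y+Qy,Qw).$$

We have $(I-Q)\Gamma(I-Q)\preceq\Gamma^2/L$ and $Q^{-1}(I-Q)^2\preceq\Gamma^2/L^2$. Using the Cauchy–Schwarz inequality for $\tilde E$ on the first term, the two terms are at most

$$\big(\tilde E(y\cdot r)^4\big)^{1/2}\frac{|\Gamma w|}{\sqrt L}\qquad\text{and}\qquad\frac{2|\Gamma y|}L\,\|Q^{1/2}\kappa(Qw)\|_F$$

in modulus. By (6) and (9), both have mean $O(L^{-1/2})$ under $\bar E$.

Set $T=\kappa(Q^{1/2}\cdot,Q^{1/2}\cdot,Q^{1/2}\cdot)$, $y'=Q^{1/2}y$, and $w'=Q^{1/2}w$. Choose $L$ large in terms of the constant in Lemma 3. That lemma, (6), and Markov's inequality give a constant $b\in(0,1)$ such that, with probability at least $b$,

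$$|T(y',y',w')|\ge b,\qquad \|T(y')\|_F\le1/b,\qquad\|T(w')\|_F\le1/b. \tag{13}$$

Assume (13) from now on. Note that $|y'|,|w'|\le1$.

*2) Clipping:* Put $\Lambda=6/b^3$. Let $\Pi$ project onto the eigenspaces with eigenvalue at most $\Lambda^2$ of the quadratic form $x\mapsto\|T(x)\|_F^2$. For $x\in\{y',w'\}$, we have $|x-\Pi x|\le1/(b\Lambda)$ and $\|T(\Pi x)\|_F\le1/b$.

The tensor $T'=T(\Pi\cdot,\Pi\cdot,\Pi\cdot)$ therefore satisfies

$$|T'(y',y',w')|\ge b-\frac3{b^2\Lambda}=\frac b2,\qquad\|T'(x)\|_F\le\Lambda|x|\quad\text{for all }x.$$

By symmetry, $\sum_iT'(e_i)^2\preceq\Lambda^2I$ for every orthonormal basis $(e_i)$.

*3) Contraction:* For symmetric $K\times K$ matrices $H_i$ and independent standard Gaussians $g_i$, one has [27]

$$E\Big\|\sum g_iH_i\Big\|\le\Big(2\log(2K)\,\Big\|\sum H_i^2\Big\|\Big)^{1/2}.$$

Draw a standard Gaussian vector $g=g_1e+g^\perp$, where $e=w'/|w'|$ and $g^\perp\perp e$. Put $s=\Lambda\sqrt{2\log(2K)}$. The independent events $\|T'(g^\perp)\|\le2s$ and $g_1\ge32s/b$ occur together with probability at least $K^{-C}$.

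On these events, $M=T'(g)/g_1$ is within $b/16$ of $T'(e)$ in operator norm. Hence $|y'^TMy'|\ge7b/16$ and $\|M\|\le\Lambda+1$. Since $\|T'(e)\|_F\le\Lambda$, at most $d=(16\Lambda/b)^2$ eigenvalues of $M$ exceed $b/8$ in modulus. One of the corresponding unit eigenvectors $x$ must satisfy

$$(x\cdot y')^2\ge\frac b{4d(\Lambda+1)} .$$

The probe chooses $x$ uniformly from an orthonormal eigenbasis of $T'(g)$ and returns $v=Q^{1/2}x$. Since $v\cdot y=x\cdot y'$, the claim follows. ∎

## Appendix V: Proof of Lemma 4

Subtract the mean of $100K$ samples. Apply Markov's inequality to the sum of the squared errors in a variance-orthonormal basis of the square-integrable outputs. With probability $0.99$, the centered vector satisfies $|E\,w\cdot X|\le\sigma_2(w\cdot X)$ for all such outputs. Then $\|w\cdot X\|_p\le2\sigma_p(w\cdot X)$ for all $w$ and $p\ge2$.

Let $\Sigma_1$ be the second moment matrix of $N=\lceil200K/\delta\rceil$ new samples. Markov's inequality for the trace, in an $L^2$-orthonormal basis of outputs, gives with probability $0.99$

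$$w^T\Sigma_1w\le100K\,E(w\cdot X)^2\quad\text{for all }w .$$

Put $X^\circ=X$ if $XX^T\preceq N\Sigma_1$, and $X^\circ=0$ otherwise. Among $N+1$ vectors, the inequality $x_jx_j^T\preceq\sum_{i\ne j}x_ix_i^T$ fails exactly when $x_j$ has leverage above $1/2$. The leverages sum to at most $K$, so it fails for at most $2K$ indices. Exchangeability and Markov's inequality give $P(X^\circ\ne X)\le\delta$ with probability $0.99$.

On the column space of $\Sigma_1$, take coordinates in which $\Sigma_1=I$. Then $|X^\circ|^2\le N$. By Chebyshev's inequality, polynomially many samples estimate $\Sigma^\circ=EX^\circ X^{\circ T}$ within $1/(200K)$ with probability $0.99$. Add $\Sigma_1/(200K)$ to the estimate, and call the result $\Sigma_2$. Then

$$\Sigma^\circ\preceq\Sigma_2,\qquad\frac{\Sigma_1}{200K}\preceq\Sigma_2,\qquad w^T\Sigma_2w\le2E(w\cdot X)^2 .$$

Transform by the pseudoinverse of $\Sigma_2^{1/2}$. This gives (4) and preserves $\mathcal A_1$ and $\mathcal A_2$.

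If $w\cdot a\ne0$, then $w\cdot X=(w\cdot a)(S-\hat S)$, where $\hat S$ is a function of $Z$. Clipping $\hat S$ to $[-1,1]$ cannot increase the squared error, and bounds it by four. Hence, in either coordinate system,

$$E(w\cdot X^\circ)^2\ge(\gamma-4\delta)(w\cdot a)^2. \tag{14}$$

Thus the original $a$ lies in the column space of $\Sigma_2$, and the transformed $a$ satisfies $|a|^2\le2/\gamma$. Mapping estimates back by $\Sigma_2^{1/2}$ proves item 3, because $2+2\sqrt2<5$. ∎

## Appendix VI: Proof of Theorem 1

Apply Lemma 4 with $\delta=1/D$, and put $p=D$ and $\epsilon'=\epsilon/15$. The visibility parameters below depend only on $\gamma$ and $\epsilon$, so $D$ can be chosen afterward. It suffices to show that a trial succeeds with probability at least $K^{-C}$. Independent repetitions then give the theorem.

*1) Lower bound on $\bar\Gamma$:* Run the forecaster on $X=aS+Z$. Given $Z$ and the path $Y$, the information about $S$ is the observation $V-Z-Y_1/2$, which equals $aS$ plus Gaussian noise of covariance $I/2$.

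Let $p_s$ be its density when $S=s$. Let $\nu$ be the law of $S$ given $Z$, and $\bar p=\int p_s\,\nu(ds)$. The minimum mean square error given $Z$ is

$$\frac12\iint(s-s')^2\Big(\int\frac{p_sp_{s'}}{\bar p}\Big)\nu(ds)\,\nu(ds').$$

By the Cauchy–Schwarz inequality, the inner integral is at least $(\int\sqrt{p_sp_{s'}})^2\ge e^{-2|a|^2}$. Every estimator of $S$ therefore has mean square error at least $\gamma e^{-4/\gamma}$.

Now $w\cdot r_n=w\cdot(V-Z-m_n)-(w\cdot a)S$. The clipping argument used for (14) transfers the bound to the run on $X^\circ$, at a cost of $4\delta$. For large $D$,

$$\bar\Gamma\succeq\gamma_0\,aa^T,\qquad\gamma_0=\tfrac12\gamma e^{-4/\gamma}. \tag{15}$$

*2) Part (a):* Let $w_*$ maximize

$$a\cdot w-\tfrac12w^T\bar\Gamma w-\epsilon'N_p(w).$$

By (15), this objective is at most $1/(2\gamma_0)-\epsilon'N_p(w)$, and it vanishes at zero. A maximizer thus exists, and $N_p(w_*)\le b:=1/(2\gamma_0\epsilon')$. For $a_*=\bar\Gamma w_*$, optimality gives

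$$|w\cdot(a-a_*)|\le\epsilon'N_p(w)\quad\text{for all }w. \tag{16}$$

Also $|a_*|\le2b$, by Lemma 2.

Let $\Pi$ project onto the orthogonal complement of the probes found so far. Suppose that $|\Pi a_*|>\epsilon'$. Then $y=\Pi a_*/|\Pi a_*|$ is $(\epsilon'/b)$-visible, with witness $w_*/b$. By Proposition 1, with probability at least $K^{-C}$, the next probe multiplies $|\Pi a_*|^2$ by at most $1-c^2$.

After a constant number of probes, $|\Pi a_*|\le\epsilon'$ with inverse-polynomial probability. A uniform point in the ball of radius $2b+1$ of their span is then within $2\epsilon'$ of $a_*$ with constant probability. By (16), its error is at most $3\epsilon'N_p(w)$. Lemma 4 gives (1).

*3) Part (b):* With probability at least $1-1/D$, we have $\Pi X^\circ=(\Pi a)S+\Pi Z$. As long as $|\Pi a|>\epsilon'$, the vector $\Pi a/|\Pi a|$ is $\min(\epsilon',\gamma/2)$-visible for a forecaster trained on $\Pi X^\circ$. The same iteration, with retraining, gives $|\hat a-a|\le2\epsilon'$ with inverse-polynomial probability. Item 3 of Lemma 4, with exponent two, gives (2). ∎

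## Appendix VII: Proof of Theorem 2

*1) Preliminaries:* Write affine outputs in source coordinates as $f=w_0+w\cdot S$. Let $\|f\|_\infty=|w_0|+\sum_i|w_i|$ be the supremum on the cube.

Taking $\delta=1/2$ in $\mathcal A_3$ gives $E\,\mathrm{Var}(S_i\mid S_{-i})\ge\gamma:=2^{-\alpha-2}$. Hence $|w_i|\le\|f\|_2/\sqrt\gamma$. Since $|w_0|\le|Ef|+\sum_i|w_i|$,

$$\|f\|_\infty\le K_1\|f\|_2,\qquad K_1=3K/\sqrt\gamma. \tag{17}$$

For any event $\mathcal E$ determined by $S_{-i}$ and either sign, $\mathcal A_3$ gives

$$P(\mathcal E,\ \pm S_i\ge1-\delta)\ge\delta^\alpha\big(P(\mathcal E)-\delta\big). \tag{18}$$

We also use the net theorem [29]. For a class of VC dimension $d$, a sample of size $O((d/q)\log(2/q))$ meets every member of probability at least $q$, with probability $0.99$. The classes below have $d=O(K)$.

Apply Theorem 1(a) with accuracy $1/8$, obtaining $p$ and a list $\mathcal L$. With probability $0.99$, the list contains an approximation of every column of $A$.

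We may assume $\epsilon<1/(8K_1)$. Put $\eta=\epsilon/(80KK_1^2)$, and let $n_2$ be the net size for $q=\eta^{\alpha+1}$. Then put

$$\delta=\min\Big\{\Big(\frac\eta{24K_1^2}\Big)^p,\ \frac1{400\,n_2|\mathcal L|}\Big\},$$

and let $n_1$ in (7) be the net size for $q=\delta^{\alpha+1}$. Both sizes are polynomial in $K/\epsilon$. Assume that both net events occur.

*2) The linear programs find every source:* Each feasible $f$ satisfies $P(|f|>1)<\delta^{\alpha+1}$. By (17), $\|f\|_\infty^2\le K_1^2(1+\delta\|f\|_\infty^2)$, so $\|f\|_\infty\le2K_1$. In particular, the programs have solutions.

Apply (18) to the two events $\pm(f-w_iS_i)+(1-\delta)|w_i|>1$, moving $S_i$ toward the endpoint that makes $|f|>1$. Each event has probability below $2\delta$. Thus, for each $i$,

$$|f-w_iS_i|+(1-\delta)|w_i|\le1\quad\text{with probability at least }1-4\delta. \tag{19}$$

In particular, $|w_i|\le1+2\delta$.

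Let $\hat a$ approximate column $i$, let $f$ solve (7), and put $\Delta=\|f-S_i\|_p$. The output $S_i$ is feasible. Optimality and (1) give

$$1-w_i\le\sigma_p(f-S_i)/8\le\Delta/4,$$

so $|1-w_i|\le\Delta/4+2\delta$. On the event in (19), $|f-S_i|\le2|1-w_i|+2\delta$. Elsewhere, $|f-S_i|\le3K_1$. Therefore

$$\Delta\le\Delta/2+6\delta+3K_1(4\delta)^{1/p}.$$

By (17),

$$\|f-S_i\|_\infty\le24K_1^2\delta^{1/p}\le\eta. \tag{20}$$

*3) The test:* Draw $n_2$ fresh samples. For a candidate $f$, call a sample *extreme* if $|f|\ge1-2\eta$ there. Accept $f$ if it has extreme samples and every affine $h$ satisfies

$$\max_{\text{all samples}}|h|\le4K_1\max_{\text{extreme samples}}|h|. \tag{21}$$

This is checked by $n_2$ linear programs.

*4) Sources are accepted:* Fix $i$, and let $h=h_iS_i+g(S_{-i})$ with $\|h\|_\infty=1$. By (17), $|h|\ge1/(2K_1)$ with probability at least $1/(2K_1^2)$. Since $|h|\le\max_\pm|g\pm h_i|$, there is a sign $s$ for which $|g+sh_i|\ge1/(2K_1)$ with probability at least $1/(4K_1^2)$. Applying (18) at scale $\eta$,

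$$P\big(sS_i\ge1-\eta,\ |h|\ge1/(4K_1)\big)\ge\eta^{\alpha+1}.$$

The fresh sample meets all these sets. Consequently, for every $i$ and every affine $h$,

$$\max_{\text{samples with }|S_i|\ge1-\eta}|h|\ge\frac{\|h\|_\infty}{4K_1}. \tag{22}$$

These samples are extreme for a candidate satisfying (20), so that candidate is accepted.

*5) Only sources are accepted:* A solution $f$ of (7) takes both values $\pm1$ on its training sample. Otherwise, it could be recentered and enlarged. Thus $\sum_j|w_j|\ge1$, and some $j$ has $|w_j|\ge1/K$. Let $s$ be the sign of $w_j$.

By the choice of $\delta$, with probability $0.99$, the inequality in (19) holds for this index at every fresh sample and for every candidate. At an extreme sample where $f$ has sign $e$, it gives

$$1-2\eta\le ef\le1+2\delta,\qquad1-\delta-2K\eta\le esS_j\le1 .$$

Hence $|f-sS_j|\le5K\eta$ at all extreme samples. If $f$ is accepted, (21) and (22) yield

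$$\|f-sS_j\|_\infty\le80KK_1^2\eta=\epsilon .$$

*6) Duplicates:* Two accepted outputs for the same source differ, up to sign, by at most $2\epsilon$ on the fresh sample. For different sources, their sum and difference both have supremum norm at least one. By (22), both exceed $2\epsilon$ in modulus somewhere on the sample. Keeping one output from each class gives (3). The total failure probability is below $0.1$. ∎
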